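# The Value of Unlabeled Examples when a Gaussian Model is Smoothly Imperfect

Claude

*Autonomous unpublished manuscript*

## Abstract

When each class is one component of an identifiable mixture, unlabeled examples locate the decision regions, and the error then falls exponentially in the number of labeled examples. Sinha and Belkin argued that for an imperfect model this decay stops at a floor, which further unlabeled examples do not lower.

We determine the floor when each of two classes is a unit covariance Gaussian multiplied by $1+g$, where $g$ lies in a ball of radius $\epsilon$ in a Sobolev space with a known radial weight $W$. The dimension and the distance $2s$ between the Gaussian means are fixed and known. With $l$ labeled and $u$ unlabeled examples, $\log(1/\epsilon)\ll l\ll\epsilon^{-2}\ll u$ and $\epsilon\to0$, the minimax excess error divided by $\epsilon^2$ converges to an explicit constant. This constant is zero if and only if $\int_0^\infty e^{-\pi t/2s}\log W(t)\,dt$ diverges.

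For fixed small $\epsilon$ and unlimited unlabeled data, the same integral decides whether the excess error decays exponentially in $l$ or no faster than $1/l$. Finally, suppose $\log\log W(t)\sim bt$ with $b>\pi/2s$, and put $\gamma=1-\pi/(2sb)$. Then excess error $\delta$ requires either $\Omega(1/\delta)$ labeled or $\exp((\log\frac1\delta)^{1/\gamma-o(1)})$ unlabeled examples. Conversely, $\mathcal O(\log\frac1\delta)$ labeled and $\exp((\log\frac1\delta)^{1/\gamma+o(1)})$ unlabeled examples suffice.

## 1 Introduction

An unlabeled example is useful to the extent that the marginal distribution constrains the labels. The constraint is strongest for identifiable parametric mixtures. Castelli and Cover [4] and Ratsaby and Venkatesh [11] showed that labeled examples are then exponentially valuable, since they only have to name regions that are already known. Minimax rates for the correctly specified symmetric Gaussian mixture were obtained by Ţifrea et al. [13].

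Sinha and Belkin [12] asked how much of this survives when the class densities are within $\epsilon$ of the model in a Sobolev norm. In their account, the excess error falls exponentially until it is $\mathcal O(\epsilon)$. Past that point unlabeled examples play no role, and labeled examples are used at a nonparametric rate, even for infinitely differentiable densities. They give no lower bound for the floor.

Some nonparametric mixtures are known to be identifiable. Aragam and Tai [1] consider Gaussians convolved with measures on disjoint intervals. For well separated intervals, they show that learning the components to accuracy $\delta$ takes $(1/\delta)^{\Theta(\log\log1/\delta)}$ examples. Nguyen, Le, Bariletto and Ho [10] obtain the corresponding sharp rate $\exp(-\Theta(\log u/\log\log u))$ for masses of separated blocks in any fixed dimension. Nguyen and Nguyen [9] characterize identifiability of location-scale mixtures by the geometry of a compact support. Dan et al. [5] study how many labels are needed to match nonparametric components to classes. The assumptions in [1, 9, 10] concern the support of a mixing measure. They do not say which smoothness makes a perturbed model identifiable, or what error remains when it is not.

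In this paper we answer both questions for two unit covariance Gaussians with a smooth *relative* error. The answer comes from an uncertainty principle. Let $z$ be the coordinate along the line through the means. Relative perturbations $g_+,g_-$ of the two classes leave the marginal unchanged exactly when $g_-=-e^{2sz}g_+$. So an invisible perturbation must be smooth and must also decay exponentially. Larger separation forces it to be smaller, and sufficient smoothness forces it to vanish.

The analytic tools are classical. They are the logarithmic integral and outer functions [2, 6], and uniqueness theorems of this kind go back at least to Hirschman [8]. Our estimator combines kernel minimum distance fitting [3] with the minimum norm rule of optimal recovery [7]. The lower bounds use Le Cam's two point method [14]. To our knowledge, the formula for the floor, the threshold for the value of labels, and the exponent $\gamma$ are new.

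Section 2 states the results, Section 3 describes the resulting regimes, and Section 4 contains the proofs.

## 2 Value of Labeled and Unlabeled Examples under Smooth Perturbations

We study the expected excess error $P_{error}-P_{Bayes}$. Our starting point is the following result, which we summarize and do not use in the proofs.

**Theorem 2.1. (Sinha and Belkin [12, Theorem 2.5, Corollary 2.6])** *Suppose two equiprobable smooth class densities are within $\epsilon$ of unit covariance Gaussians in the Sobolev space $H^{d/2}$. With $u^*$ unlabeled examples, where $u^*$ is of order $d^3/\epsilon^3$ up to logarithms, the excess error decreases exponentially in $l$ until it is $\mathcal O(\epsilon)$, and polynomially afterwards. Unlabeled examples beyond $u^*$ do not reduce it.*

We now describe our model. Write $x=(z,w)$ and $\xi=(t,\zeta)$ for points of $\mathbb R\times\mathbb R^{d-1}$, and $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$. Let $\phi_j$ be the standard normal density on $\mathbb R^j$, and $\phi=\phi_d$. When $d=1$, the variables $w$ and $\zeta$ are omitted.

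A *weight* is a nondecreasing function $W:[0,\infty)\to[1,\infty)$ with $C_W^2:=(2\pi)^{-d}\int d\xi/W(|\xi|)<\infty$. Let $H_W$ be the Hilbert space of real functions with norm
$$\|g\|_W^2=(2\pi)^{-d}\int|\hat g(\xi)|^2\,W(|\xi|)\,d\xi .$$
By Cauchy–Schwarz, $\sup|g|\le C_W\|g\|_W$ and the unit ball is equicontinuous. Hence a bounded sequence has a subsequence that converges weakly and locally uniformly.

Fix $s>0$. For $0<\epsilon\le1/(2C_W)$, let $\mathcal M_\epsilon$ be the set of joint probability densities on $\mathbb R^d\times\{+,-\}$ of the form
$$p(x,y)=\tfrac12\,\phi(x-\theta_y)\,(1+g_y(x)),\qquad |\theta_+-\theta_-|=2s,\qquad \|g\|^2:=\|g_+\|_W^2+\|g_-\|_W^2\le\epsilon^2 .$$
We call $\theta_\pm$ the *centers*. The marginal of $p$ is $p_X$, and its Bayes classifier is $h_p$. The learner knows $d,s,W,\epsilon$, but not the centers or $g$.

This is an imperfect model in the sense of [12]. Monotonicity gives $t^d/W(t)\le d\int_0^t\tau^{d-1}W(\tau)^{-1}d\tau$, so $W(t)\ge c(1+t)^d$. Since multiplication by a Gaussian is bounded on $H^{d/2}$, each class density is within $\mathcal O(\epsilon)$ of a Gaussian in that space. The mixing parameter is $\frac12+\mathcal O(\epsilon)$. Our upper bounds are for this subclass, not for the full additive ball of [12].

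Let $R(l,u)$ be the minimax expected excess error over $\mathcal M_\epsilon$, for possibly randomized learners with $l\ge1$ labeled and $u\ge1$ unlabeled examples. The value $u=\infty$ means that $p_X$ is given, so $R(l,u)\ge R(l,\infty)$. Positive constants $c,C$ depend only on $d,s,W$, and on parameters fixed within a proof. The key quantity is
$$I=\int_0^\infty e^{-\pi t/2s}\,\log W(t)\,dt\ \in[0,\infty].$$

### 2.1 Small Imperfection: The Exact Floor

For a finite signed measure $m$, put $\|m\|_*^2=\int|\hat m(\xi)|^2\phi(\xi)\,d\xi$. This is a norm. It is invariant under rigid motions and is at most $\|m\|_1$. Let $P_u$ be the empirical distribution of the unlabeled examples.

**Strategy:**

1. Fix a countable subset of $\mathcal M_\epsilon$ with $\|\cdot\|_*$-dense marginals. Take its first element $q$ that minimizes $\|q_X-P_u\|_*$ to within $u^{-1/2}$. If $u=\infty$, take any $q\in\mathcal M_\epsilon$ with $q_X=p_X$.
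2. Replace $q$ by the member of $\mathcal M_\epsilon$ that has the same centers, the same marginal, and the perturbation of least norm.
3. Output whichever of $h_q$ and $-h_q$ makes fewer mistakes on the labeled examples.

To state the floor when $I<\infty$, replace $W$ by a geometric mean in the direction that joins the centers:
$$W_s(t,\zeta)=\exp\int\frac{\log W(|(t-\tau,\zeta)|)}{2s\cosh(\pi\tau/2s)}\,d\tau .$$
Define
$$\Phi(\zeta)=\frac1{16\pi s}\iint\frac{\big(W_s(t,\zeta)\,W_s(t',\zeta)\big)^{-1/2}}{\cosh(\pi(t-t')/4s)}\,dt\,dt',\qquad \Lambda=\sup_{\|a\|_{L^2(\mathbb R^{d-1})}\le1}\int\big(\Phi(D)^{1/2}a\big)^2\phi_{d-1}\,dw .$$
Here $\Phi(D)$ is the Fourier multiplier with symbol $\Phi$, and $\Lambda=\Phi$ when $d=1$. Note that $\Lambda>0$. When $I=\infty$, put $\Lambda=0$.

**Theorem 2.2.** *For every weight, and all $\epsilon\le1/(2C_W)$, $l$ and $u$,*
$$ce^{-s^2l}\le R(l,u)\le e^{-cl}+C(\epsilon^2+1/u).$$
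*Fix $d,s,W$. If $\epsilon\to0$, $l/\log(1/\epsilon)\to\infty$, $l\epsilon^2\to0$ and $u\epsilon^2\to\infty$, with $u=\infty$ allowed, then*
$$R(l,u)=\Big(\frac{\phi_1(s)}{2s}\,\Lambda+o(1)\Big)\epsilon^2 .$$
*The Strategy attains both upper bounds.*

For comparison, the hyperplane bisecting the *true* centers can have excess error $(c_1+o(1))\,\phi_1(s)\epsilon^2/s$, with $c_1>0$ independent of $s$. Up to a constant, therefore, $\Lambda$ measures the further gain from using unlabeled data to correct the model.

**Corollary 2.3.** *Fix $d$ and $W$, and let $s\to\infty$.*

*(a) For the Sobolev weight $W(t)=(1+t^2)^\beta$ with $\beta>d/2$, we have $\Lambda=\Theta(s^{1-2\beta})$.*

*(b) For the analytic weight $W(t)=e^{2\alpha t}$ with $\alpha>0$, we have $\log\Lambda=-16G\alpha s/\pi^2+\mathcal O(\log s)$, where $G$ is Catalan's constant.*

### 2.2 Fixed Imperfection: When the Floor Disappears

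**Theorem 2.4.** *Fix $0<\epsilon\le1/(2C_W)$.*

*(a) If $I=\infty$, then $p_X$ determines $p\in\mathcal M_\epsilon$ up to exchanging the labels. Moreover $R(l,u)\le e^{-cl}+\delta_u$, where $\delta_u\to0$ as $u\to\infty$ and $\delta_\infty=0$. In particular $R(l,\infty)=e^{-\Theta(l)}$.*

*(b) If $I<\infty$, then $R(l,u)\ge c\min\{\epsilon^2,1/l\}$ for all $l$ and all $u\le\infty$.*

Thus neither infinite differentiability nor analyticity is enough. For $W(t)=\exp(e^{bt})$, labeled examples keep their exponential value exactly when the distance between the centers is at least $\pi/b$. The next theorem gives the price in unlabeled examples above this threshold.

**Theorem 2.5.** *Suppose $t^{-1}\log\log W(t)\to b$ with $\pi/2s<b<\infty$, and put $\gamma=1-\pi/(2sb)$. Fix $0<\epsilon\le1/(2C_W)$ and $0<\eta<\gamma$. For all sufficiently large finite $u$ and all $l\ge1$,*
$$c\min\Big\{\frac1l,\ e^{-(\log u)^{\gamma+\eta}}\Big\}\ \le\ R(l,u)\ \le\ \min\Big\{Cl^{-1/16},\ e^{-cl}+e^{-(\log u)^{\gamma-\eta}}\Big\}.$$

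The sample sizes in the abstract follow by solving these bounds for $l$ and $u$.

## 3 Discussion on the regimes of convergence

The theorems give the following picture.

| Region | Weight | Sample sizes | Minimax excess error |
|---|---|---|---|
| I | any | $u\ge\epsilon^{-2}$, $l$ small | between $ce^{-s^2l}$ and $e^{-cl}+C\epsilon^2$ |
| II | $I<\infty$, with $\epsilon\to0$ | $\log\frac1\epsilon\ll l\ll\epsilon^{-2}\ll u$ | $(1+o(1))\,\phi_1(s)\Lambda\epsilon^2/2s$ |
| III | $I<\infty$ | $l\ge\epsilon^{-2}$, any $u$ | at least $c/l$ |
| IV | as in Theorem 2.5, with $\epsilon$ fixed | $\log u\le l\le e^{(\log u)^\gamma}$ | $\exp(-(\log u)^{\gamma+o(1)})$ |

### 3.1 Behavior in Regions I, II and III

When $I<\infty$, the qualitative picture of [12] holds in our model, with different scales. The floor has order $\epsilon^2$, and any $u\gg\epsilon^{-2}$ reaches it. Throughout Region II, additional examples of either kind leave even the leading constant unchanged. In Region III, no amount of unlabeled data restores exponential decay.

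### 3.2 Behavior in Region IV

This region has no counterpart in [12]. No finite $u^*$ exists here, because for every finite $u$ the error $R(l,u)$ exceeds $R(l,\infty)$ once $l$ is large. In order to match $u$ unlabeled examples and $\log u$ labels, a learner with labeled data alone needs $\exp((\log u)^{\gamma+o(1)})$ examples. This follows from Theorem 2.5, since $R(l,u)$ is nonincreasing in $u$.

The exponent $\gamma$ takes every value in $(0,1)$ and tends to zero at the threshold. The rates in [1, 10], which concern different classes, correspond to exponent $1$.

We have not optimized the exponent $1/16$. We give no rate in $u$ at the critical value $b=\pi/2s$, and we make no claim of computational efficiency.

## 4 Proofs

The class $\mathcal M_\epsilon$ is invariant under rigid motions and under exchange of the labels. Call the centers $\pm se_1$ *standard*. Put $f_\pm(x)=\phi(x\mp se_1)$ and $\psi=e^{-s^2/2}\phi$. For a pair $g$, define
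$$k=\tfrac12(e^{sz}g_+-e^{-sz}g_-),\qquad m=\tfrac12(e^{sz}g_++e^{-sz}g_-).$$
With standard centers,
$$p(x,+)-p(x,-)=\psi\,(\sinh sz+k),\qquad p_X=\psi\,(\cosh sz+m).\tag{1}$$
The invisible perturbations form the closed subspace $N=\{g\in H_W^2:m=0\}$. Step 2 of the Strategy projects onto $N^\perp$. For $g\in N$ we have $g_\pm=\pm e^{\mp sz}k$.

### 4.1 Invisible perturbations

Let $S=\{|\mathrm{Im}\,\lambda|<s\}$. Let $H^2(S)$ be the space of holomorphic functions on $S$ whose $L^2$ norms on horizontal lines are bounded. Write $\mathcal P$ for the Poisson integral of $S$. At a real point $t$, its kernel on each boundary line is $1/(4s\cosh(\pi(t-\tau)/2s))$. We use two classical facts [2, 6].

- **(F1)** $H^2(S)$ consists of the Fourier transforms of the functions $v$ with $e^{s|z|}v\in L^2(\mathbb R)$. The boundary values at $t\mp is$ are the transforms of $e^{\mp sz}v$.
- **(F2)** If $F\in H^2(S)$ is nonzero, then the boundary values of $\log|F|$ are integrable against the Poisson kernel, and $\log|F|\le\mathcal P[\log|F|]$ in $S$.

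**Lemma 4.1.** *If $I=\infty$, then $N=\{0\}$. In all cases,*
$$\Lambda=\sup\Big\{\int k(0,w)^2\phi_{d-1}(w)\,dw:\ g\in N,\ \|g\|\le1\Big\}.$$

*Proof.* Let $g\in N$. Then $e^{s|z|}k\in L^2$, so $F=\hat k(\cdot,\zeta)$ is in $H^2(S)$ for almost every $\zeta$. With $\omega(t)=W(|(t,\zeta)|)$,
$$\|g\|^2=(2\pi)^{-d}\iint\omega(t)\big(|F(t-is)|^2+|F(t+is)|^2\big)\,dt\,d\zeta.\tag{2}$$
Since $W(|t|)\le\omega(t)\le W(|t|+|\zeta|)$, the function $\log\omega$ is integrable against the Poisson kernel if and only if $I<\infty$.

If $g\ne0$, then for some $\zeta$ we have $F\neq0$ and the inner integral in (2) is finite. On the boundary, $\log\omega\le\omega|F|^2-2\log|F|$. So (F2) gives $I<\infty$.

Now assume $I<\infty$. Let $U$ be the holomorphic function on $S$ with $\log|U|=-\frac12\mathcal P[\log\omega]$ and $U(0)>0$. Then $|U|\le1$, and the boundary modulus of $U$ is $\omega^{-1/2}$ almost everywhere. By reflection symmetry $U$ is positive on the real axis, so it equals $W_s(\cdot,\zeta)^{-1/2}$ there.

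By (F2) and Jensen's inequality, $|F/U|^2\le\mathcal P[\omega|F|^2]$. Integrating along horizontal lines shows that $F/U\in H^2(S)$ whenever the inner integral in (2) is finite. Conversely, $U$ times any element of $H^2(S)$ lies in $H^2(S)$ and makes that integral finite. By (F1) and Plancherel's theorem, $N$ is therefore parametrized by real functions $v$ through
$$\hat k=W_s^{-1/2}\,\hat v,\qquad \|g\|^2=\int2\cosh(2sz)\,v(x)^2\,dx.\tag{3}$$

Jensen's inequality gives $\int dt/W_s(t,\zeta)\le\int dt/\omega(t)<\infty$. Let $\check U_\zeta$ be the inverse transform of $U$ in $t$, which is real and even. Let $\tilde v$ be the transform of $v$ in $w$. The Fourier transform of $k(0,\cdot)$ at $\zeta$ is $\int\check U_\zeta(z)\,\tilde v(z,\zeta)\,dz$. The transform of $1/(2\cosh2sz)$ is $\pi/(4s\cosh(\pi t/4s))$, so
$$\int\frac{\check U_\zeta(z)^2}{2\cosh2sz}\,dz=\Phi(\zeta).$$

By Cauchy–Schwarz for each $\zeta$, we get $k(0,\cdot)=\Phi(D)^{1/2}a$ with $\|a\|_2\le\|g\|$. Every real $a\in L^2$ arises with $\|a\|_2=\|g\|$, by taking $\tilde v=\hat a\,\Phi^{-1/2}\check U_\zeta/(2\cosh2sz)$. ∎

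### 4.2 Lower bounds in Theorems 2.2 and 2.4

**Lemma 4.2.** *Suppose $\|g\|\le\epsilon$ and $\int\psi m=0$. Put*
$$A_1=\sum_y\int f_yg_y^2,\qquad A_0=2\int\frac{\psi m^2}{\cosh sz},\qquad J(g)=\int\psi\,\big(|k|-|\sinh sz|\big)_+ .$$
*Then $R(l,u)\ge\frac12\big(1-\sqrt{lA_1+uA_0}\,\big)J(g)$, where $uA_0=0$ if $m=0$.*

*Proof.* Consider the two members of $\mathcal M_\epsilon$ with standard centers and perturbations $g$ and $-g$. By (1), their Bayes rules disagree wherever $|\sinh sz|<|k|$. So the two excess errors of any classifier sum to at least $J(g)$.

We have $(\sqrt{1+a}-\sqrt{1-a})^2\le2a^2$ for $|a|\le1$. Hence the squared Hellinger distance $\int(\sqrt p-\sqrt{p'})^2$ is at most $A_1$ for a labeled example, and at most $A_0$ for an unlabeled one. The total variation distance $\mathrm{TV}$ between the two data sets is thus at most $\sqrt{lA_1+uA_0}$. The two expected excess errors sum to at least $(1-\mathrm{TV})J(g)$. ∎

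Take $g\in N$ with $\|g\|\le1$. Substituting $z=az'$ and applying Fatou's lemma gives
$$\liminf_{a\downarrow0}\frac{J(ag)}{a^2}\ge\frac{\phi_1(s)}s\int k(0,w)^2\phi_{d-1}(w)\,dw.\tag{4}$$
For the pair $ag$ we have $m=0$ and $A_1\le Ca^2$.

Taking $a=\epsilon$ and using Lemma 4.1 proves the asymptotic lower bound in Theorem 2.2. If $I<\infty$, we can choose $g$ so that the right side of (4) is positive. Taking $a=\min\{\epsilon,c/\sqrt l\}$ with $c$ small then proves Theorem 2.4(b).

Finally, compare the unperturbed model with the same model with its labels exchanged. The marginals agree. The two excess errors of any classifier sum to $\frac12\int|f_+-f_-|$. The Hellinger affinity of one labeled example is $e^{-s^2/2}$, so $1-\mathrm{TV}\ge\frac12e^{-s^2l}$. This gives $R(l,\infty)\ge ce^{-s^2l}$.

### 4.3 Upper bounds in Theorems 2.2 and 2.4

Let $q$ be the result of Steps 1 and 2, and put $\rho=\|p_X-q_X\|_*$. Then $\rho\le2\|P_u-p_X\|_*+u^{-1/2}$. Since $\mathbb E\|P_u-p_X\|_*^2\le1/u$, we obtain
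$$\mathbb E\rho^2\le9/u.\tag{5}$$

Let $X$ be the smaller of the excess errors of $h_q$ and $-h_q$. Because $|g_y|\le\frac12$, we have $p(x,+)-p(x,-)\ge cf_+(x)$ on $\{sz\ge1\}$ when $p$ has standard centers. So $P_{Bayes}\le\frac12-2c_0$ for a constant $c_0>0$. Hoeffding's inequality for Step 3 now gives
$$R(l,u)\le\sup_p\big(\mathbb EX+\Pr(X>c_0)\big)+e^{-2c_0^2l}.\tag{6}$$

To bound $X$, choose coordinates in which $q$ has standard centers, and call its perturbation $\tilde g$. Name the classes of $p$ so that $r=\max_y|\theta_y-yse_1|$ is as small as possible. The usual plug-in bound gives $X\le\|p-q\|_1$.

**Lemma 4.3.** *Let $p_n,q_n\in\mathcal M_{\epsilon_n}$ be any pairs arranged in this way, with $\rho_n\to0$.*

*(i) $r_n\to0$.*

*(ii) It is impossible that $r_n>0$, $\rho_n=o(r_n)$ and $\epsilon_n=\mathcal O(r_n)$ all hold.*

*Proof.* (i) By Parseval's identity, $|\int(p_{n,X}-q_{n,X})\phi|\le C\rho_n$. Also $\int q_{n,X}\phi\ge c$. Hence the centers of $p_n$ stay bounded.

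Along a further subsequence of any subsequence, the centers and perturbations converge. The limits are densities of the same form, with equal marginals. For such a density and any vector $e$,
$$\lim_{a\to\infty}a^{-1}\log\big(p_X(ae)/\phi(ae)\big)=\max_y\theta_y\cdot e .$$
This is the support function of the segment joining the centers. So the two limits have the same set of centers.

(ii) Suppose all three hold. By (i), $r_n\to0$. Along a subsequence, $(p_{n,X}-q_{n,X})/r_n$ converges in $L^1$ to
$$\tfrac12\sum_yf_y(x)\big(v_y\cdot(x-yse_1)+a_y(x)\big),$$
where the functions $a_y$ are bounded and continuous, and $\max_y|v_y|=1$. The limit is zero because $\rho_n=o(r_n)$.

Divide by $f_+$ and go to infinity along a ray with direction $e$, where $e\cdot e_1>0$. This gives $v_+\cdot e=0$ for all such $e$, so $v_+=0$. Similarly $v_-=0$, a contradiction. ∎

Applying the lemma to putative counterexample sequences gives two consequences. First, there is $C$ such that $r\le C(\rho+\epsilon)$ whenever $\rho+\epsilon\le1/C$. Second, if $\epsilon_n\to0$ and $\rho_n=o(\epsilon_n)$, then $r_n=o(\epsilon_n)$.

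**Lemma 4.4.** *We always have $X\le C(\rho+\epsilon)^2$. If $\epsilon_n\to0$, $\rho_n=o(\epsilon_n)$ and $\tilde g_n\perp N$, then $\limsup X_n/\epsilon_n^2\le\phi_1(s)\Lambda/2s$.*

*Proof.* Since $X\le1$, we may assume that $\rho+\epsilon$, and hence $r$, is small. Let $L_p,L_q$ be the log odds of the two densities. The excess error of $h_q$ is
$$\int_E p_X\,|\tanh(L_p/2)|\,dx,\qquad E=\{h_p\ne h_q\}.\tag{7}$$
Both $L_p$ and $L_q$ are within $C(r+\epsilon)(1+|x|)$ of $2sz$. On $E$ they have opposite signs, so there
$$|z|+|L_p|\le C(r+\epsilon)(1+|w|).$$
Also $p_X\le Ce^{-|w|^2/4}$. Thus (7) is at most $C(r+\epsilon)^2$, which proves the first claim.

For the second claim, pass to a subsequence that realizes the limit superior. We may assume $g_n/\epsilon_n\to g^\infty$ and $\tilde g_n/\epsilon_n\to\tilde g^\infty$, weakly and locally uniformly.

Since $r_n=o(\epsilon_n)$, the functions $(p_{n,X}-q_{n,X})/\epsilon_n$ converge in $L^1$ to $\frac12\sum_yf_y(g_y^\infty-\tilde g_y^\infty)$. This limit is zero, so $g^\infty-\tilde g^\infty\in N$. Also $\tilde g^\infty\perp N$. Therefore $g^\infty-\tilde g^\infty$ is the orthogonal projection of $g^\infty$ onto $N$, and has norm at most $1$. Let $k$ be the function associated with it.

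Put $B(w)=(g_+^\infty-g_-^\infty)(0,w)$, and define $\tilde B$ likewise. Then $B-\tilde B=2k(0,\cdot)$. Substitute $z=\epsilon_nz'$ in (7). Pointwise in $(z',w)$,
$$L_p/\epsilon_n\to2sz'+B,\qquad L_q/\epsilon_n\to2sz'+\tilde B,\qquad p_X\to\phi_1(s)\phi_{d-1}(w).$$
The bounds in the first paragraph justify dominated convergence. Integrating $|2sz'+B|/2$ between the two roots shows that (7), divided by $\epsilon_n^2$, tends to
$$\phi_1(s)\int\frac{(B-\tilde B)^2}{8s}\,\phi_{d-1}\,dw=\frac{\phi_1(s)}{2s}\int k(0,w)^2\phi_{d-1}\,dw.\tag{8}$$
Lemma 4.1 completes the proof. ∎

**Proof of Theorem 2.2.** The first upper bound follows from (5), (6), Lemma 4.4 and Markov's inequality.

For the second, choose $\tau=o(\epsilon)$ with $u\tau^2\to\infty$. On $\{\rho\le\tau\}$, Lemma 4.4 gives $X\le(\phi_1(s)\Lambda/2s+o(1))\epsilon^2$ uniformly. By (5),
$$\mathbb E[X;\rho>\tau]\le C\Big(\frac1u+\frac{\epsilon^2}{u\tau^2}\Big)=o(\epsilon^2),\qquad \Pr(X>c_0)\le\Pr(\rho>c)\le\frac Cu=o(\epsilon^2).$$
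The last term of (6) is also $o(\epsilon^2)$. ∎

The comparison with the bisector, stated after Theorem 2.2, follows from the left side of (8). Take $\tilde g=0$ and $g_-=-g_+$, where $g_+$ is $\epsilon$ times a fixed function that is even in $z$ and nonzero at the origin.

**Proof of Theorem 2.4(a).** Suppose $\rho_n\to0$. By Lemma 4.3(i), $r_n\to0$. Along subsequences, the limits of $g_n$ and $\tilde g_n$ then differ by an element of $N=\{0\}$. Hence $\|p_n-q_n\|_1\to0$.

Constant sequences give identifiability. General sequences show that $X\to0$ uniformly as $\rho\to0$. Now apply (5) and (6). ∎

**Proof of Corollary 2.3.** Here constants do not depend on $s\ge1$. The function $\Phi$ is radial and nonincreasing. Testing with $\hat a$ proportional to $\Phi^{-1/2}$ on the unit ball and zero elsewhere, and using Young's inequality for the last step, gives
$$c\inf_{|\zeta|\le1}\Phi(\zeta)\le\Lambda\le\Phi(0)\le\frac1{4\pi}\int\frac{dt}{W_s(t,0)} .$$
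Let $V$ have density $1/(2\cosh(\pi v/2))$. Then $\log W_s(t,\zeta)=\mathbb E\log W(|(t-sV,\zeta)|)$. Assume $|\zeta|\le1$.

(a) Since $V$ has a bounded density and exponential tails, $\mathbb E\log(a-V)^2\ge\log(1+a^2)-C$ for all $a$. With Jensen's inequality for the other direction, this gives $W_s=\Theta((s^2+t^2)^\beta)$. The upper bound follows. For the lower bound, restrict the integral defining $\Phi$ to $|t|,|t'|\le s$.

(b) The quantity $\log W_s/2\alpha$ lies between $\max\{|t|,s\,\mathbb E|V|\}$ and $|t|+1+s\,\mathbb E|V|$. For the lower bound, restrict to $|t|,|t'|\le1$. We get
$$cs^{-1}\le\Lambda\, e^{2\alpha s\,\mathbb E|V|}\le Cs .$$
Finally, $\mathbb E|V|=(4/\pi^2)\int_0^\infty x\,dx/\cosh x=8G/\pi^2$. ∎

### 4.4 Lower bound in Theorem 2.5

We build an invisible pair and then remove its high frequencies.

Choose $0<\kappa<\pi/2s$ and $b'>b$ so that $\gamma':=1-\kappa/b'<\gamma+\eta$. Then $\log W(t)\le C+e^{b't}$ for all $t\geq 0$. Put
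$$L=\log u,\qquad T=\frac{\log L}{b'},\qquad A=\frac{(e^{b'}+4)L^{\gamma'}}{\cos\kappa s},\qquad F(\lambda)=e^{-A\cosh\kappa\lambda}.$$
For real $t$ and $|a|\le s$,
$$|F(t+ia)|^2\le\exp\big(-(e^{b'}+4)L^{\gamma'}e^{\kappa|t|}\big).\tag{9}$$

Let $K$ be the inverse Fourier transform of $F$ on the real line. Since $F$ is positive and even there, $K$ is real and even, and $|K|\le K(0)$. Also $K(0)\ge ce^{-2A}$. The variance of the density $F/\int F$ tends to zero as $A\to\infty$. So $K\ge K(0)/2$ on $[-1,1]$ for large $u$.

Let $\chi(w)$ be the average of $\cos(\zeta\cdot w)$ over $|\zeta|\le1$, with $\chi=1$ if $d=1$. Then $|\chi|\le1$, and $\chi\ge\frac12$ for $|w|\le1$.

Define $g^0_\pm=\pm e^{\mp sz}K(z)\chi(w)$. This pair has $m=0$ and $k=K\chi$. By a contour shift, its transforms are $\pm F(t\mp is)\hat\chi(\zeta)$.

Let $g^T$ be obtained by setting these transforms to zero for $|t|>T$. It is real and satisfies $g_-^T(z,w)=-g_+^T(-z,w)$. Hence it has $\int\psi m=0$.

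On the support of its transform, $|t|\le T$ and $|\zeta|\le1$, so
$$\log W(|\xi|)\le C+e^{b'}e^{b'|t|}\le C+e^{b'}L^{\gamma'}e^{\kappa|t|}.$$
By (9), $\|g^T\|\to0$, so $\|g^T\|\le\epsilon$ for large $u$. Since $L^{\gamma'}e^{\kappa T}=L$, (9) also gives
$$\sup|g_y^T-g_y^0|\le C\int_T^\infty\exp(-2L^{\gamma'}e^{\kappa t})\,dt\le Cu^{-2}.$$

Let $a=\min\{K(0),c_2/\sqrt l\}$, where $c_2$ is a small constant, and put $g=a\,g^T/K(0)$. Since $A=o(\log u)$, the pair $g$ is uniformly within $a/u$ of $a\,g^0/K(0)$ for large $u$. Therefore
$$|g_y|\le2ae^{s|z|},\qquad |m|\le\frac au\cosh sz,\qquad k\ge\frac a5\ \text{ for }|z|,|w|\le1 .$$
It follows that $A_1\le Ca^2$, $A_0\le2a^2/u^2$ and $J(g)\ge ca^2$. For small $c_2$ and large $u$, Lemma 4.2 yields
$$R(l,u)\ge ca^2\ge c\min\{1/l,\ e^{-4A}\}.$$
Since $4A\le(\log u)^{\gamma+\eta}$ for large $u$, the bound follows. ∎

### 4.5 Upper bound in Theorem 2.5

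**Lemma 4.5.** *Let $0<\sigma'<\sigma$, $\kappa=\pi/2\sigma'$, $T\ge2$ and $n\ge1$. Let $\mu$ be a complex measure of total variation at most $M$, supported in $\{|\lambda|\le T-1,\ |\mathrm{Re}\,\lambda|\ge\sigma\}$. If $|\int\lambda^jd\mu|\le Me^{-n}$ for $0\le j<n$, then*
$$|\mu(\mathrm{Re}\,\lambda>0)|\le C_{\sigma,\sigma'}\,MT\exp\big(-ne^{-\kappa T}/T\big).$$

*Proof.* Let $F(\tau)=\int d\mu(\lambda)/(\tau-\lambda)$. For $|\tau|\ge T$, use
$$\frac1{\tau-\lambda}=\sum_{j<n}\frac{\lambda^j}{\tau^{j+1}}+\frac{(\lambda/\tau)^n}{\tau-\lambda}$$
to get $|F(\tau)|\le2Me^{-n/T}$.

Put $M'=M\max\{2,1/(\sigma-\sigma')\}$. On the rectangle $|\mathrm{Re}\,\tau|\le\sigma'$, $|\mathrm{Im}\,\tau|\le T$, the function $F$ is holomorphic and $|F|\le M'$. The subharmonic function
$$\log\frac{|F(\tau)|}{M'}+\frac nT\cdot\frac{\cos(\kappa\,\mathrm{Re}\,\tau)\cosh(\kappa\,\mathrm{Im}\,\tau)}{\cosh\kappa T}$$
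is nonpositive on the boundary of the rectangle, and hence inside it.

Thus $|F|\le M'\exp(-ne^{-\kappa T}/T)$ on the segment $[-iT,iT]$. The same bound holds on the circle $|\tau|=T$. The quantity $\mu(\mathrm{Re}\,\lambda>0)$ is $1/2\pi i$ times the integral of $F$ around the right half disc of radius $T$. ∎

**A pointwise bound.** Let $p,q\in\mathcal M_\epsilon$, and let $\Delta$ be $p_X-q_X$ or $p(\cdot,y)-q(\cdot,y)$. Our assumption on $W$ gives $\int e^{|\xi|^2/2}|\hat g_y|\le C$. Since $|\xi-\xi'|^2\ge|\xi|^2/2-|\xi'|^2$, the convolution formula gives $|\hat\Delta(\xi)|\le Ce^{-|\xi|^2/4}$. Consequently
$$|\hat\Delta|\le C\big(|\hat\Delta|^2\phi\big)^{1/8}e^{-|\xi|^2/8}.$$
By Fourier inversion and Hölder's inequality, $\Delta$ is entire and
$$|\Delta(x+\tau e_1)|\le C\|\Delta\|_*^{1/4}\qquad(x\in\mathbb R^d,\ \tau\in\mathbb C,\ |\tau|\le1).\tag{10}$$

**Labeled examples alone.** Let $P_l^y$ put mass $1/l$ on each example with label $y$. Choose $q\in\mathcal M_\epsilon$ to minimize $\max_y\|q(\cdot,y)-P_l^y\|_*$ to within $l^{-1/2}$. As in (5), $\rho'=\max_y\|p(\cdot,y)-q(\cdot,y)\|_*$ satisfies $\mathbb E\rho'^2\le C/l$. By (10),
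$$\|p-q\|_1=2\sum_y\int(p-q)_+\le2\sum_y\int\min\{p,\ C\rho'^{1/4}\}\le C\rho'^{1/8}.$$
So $h_q$ has expected excess error at most $Cl^{-1/16}$.

**The Strategy.** Choose $0<\sigma'<\sigma<s$ and $0<b'<b$ so that, with $\kappa=\pi/2\sigma'$, we have $1-\kappa/b'>\gamma-\eta$. Put $L=\frac14\log u$. By (5), $\rho\le e^{-L}$ except with probability $9u^{-1/2}$.

Work on that event, in the coordinates of Section 4.3, with $L$ large. Lemma 4.3(i) gives $r\le s-\sigma$. Set
$$n=\Big\lfloor\frac L{10\log L}\Big\rfloor,\qquad T_0=\frac{\log L}{b'},\qquad T=T_0+2s+1 .$$

We can write $p(x,y)/\phi(x)=\int e^{\lambda\cdot x}d\nu_y^p(\lambda)$. Here $\nu_y^p$ is the image under $\xi\mapsto\theta_y+i\xi$ of the measure
$$\tfrac12e^{-|\theta_y|^2/2}\big(\delta_0+(2\pi)^{-d}\hat g_y(\xi)\,d\xi\big).$$
Define $\nu_y^q$ likewise. Fix $x$ with $|x|\le\sqrt n$. Let $\mu$ be the image of $e^{\lambda\cdot x}\sum_y(\nu_y^p-\nu_y^q)$ under $\lambda\mapsto\lambda_1$.

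This measure is supported in $\{|\mathrm{Re}\,\lambda|\ge\sigma\}$. Its total variation is at most $M=Ce^{2s|x|}$, where we take $C\ge1$. It satisfies
$$\mu(\mathrm{Re}\,\lambda>0)=\frac{p(x,+)-q(x,+)}{\phi(x)},\qquad \int\lambda^jd\mu=\partial_z^j\Big(\frac{p_X-q_X}\phi\Big)(x).$$
By (10) and Cauchy's estimate, for $j<n$ these moments are bounded in modulus by
$$Cn^ne^{-L/4}e^{(\sqrt n+1)^2/2}\le e^{-L/8}.$$

Next we remove the frequencies $|\xi|>T_0$. For such $\xi$ we have $\log W(|\xi|)\ge e^{b'|\xi|}\ge L$. Since $a/\log a$ is increasing for $a\ge e$,
$$n\log(|\xi|+2s)\le\frac{e^{b'|\xi|}}{10\,b'|\xi|}\,\log(|\xi|+2s)\le\tfrac18\log W(|\xi|).$$
So the removed part contributes to the total variation, and to each moment of order less than $n$, at most
$$CM\sum_y\int_{|\xi|>T_0}W^{1/8}\big(|\hat g_y|+|\hat{\tilde g}_y|\big)\le CM\Big(\int_{|\xi|>T_0}W^{-3/4}\Big)^{1/2}\le CMe^{-L/4}.$$

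The remaining measure is supported in $\{|\lambda|\le T-1\}$. As $n=o(L)$, it satisfies the hypotheses of Lemma 4.5. Moreover $ne^{-\kappa T}/T\ge cL^{1-\kappa/b'}/(\log L)^2$. Hence
$$|p(x,+)-q(x,+)|\le\phi(x)\,e^{2s|x|}\exp\big(-cL^{1-\kappa/b'}/(\log L)^2\big)\qquad(|x|\le\sqrt n).$$
The same bound holds for the other class, by reflecting $\mu$.

The region $|x|>\sqrt n$ has mass at most $Ce^{-n/4}$ under both $p$ and $q$. Integrating gives
$$X\le\|p-q\|_1\le\exp\big(-cL^{1-\kappa/b'}/(\log L)^2\big).$$
Since $1-\kappa/b'>\gamma-\eta$, (6) yields $R(l,u)\le e^{-cl}+\exp(-(\log u)^{\gamma-\eta})$ for large $u$. ∎
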